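# Disjoint Decomposition of Markov Chains without Reversibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** The disjoint decomposition theorem of Martin and Randall says that the spectral gap of a lazy reversible Markov chain is at least half the product of the gap of a projection chain and the smallest gap $\lambda_{\min}$ of the restrictions. We remove both the reversibility assumption and the factor one half. For every lazy irreducible chain and every partition, the ratio of the gap of the chain to the gap of its projection lies between $\lambda_{\min}$ and $1/\lambda_{\min}$, and neither bound can be improved. Here the restrictions are measured by their Poincaré constants, and the gap is a resolvent quantity that equals the spectral gap for reversible chains and always determines the relaxation time up to universal constants. Any speed-up that the projection gains from non-reversibility therefore passes to the original chain. As an illustration, we analyse a chain on circuits of length $n$ in a finite Cayley graph that relaxes in $\Theta(n)$ steps although its Poincaré constant is $O(n^{-2})$.

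## 1. Introduction

A Markov chain used for sampling must have the desired stationary distribution, and it must approach that distribution quickly. Detailed balance is a convenient way to meet the first requirement, but it can work against the second. Diaconis, Holmes and Neal [3] and Chen, Lovász and Pak [2] showed that a chain which tends to keep its direction of motion can converge quadratically faster than its reversible counterpart.

Such chains are harder to analyse. The usual approach, going back to Fill [7], replaces the transition matrix $P$ by $(P+P^*)/2$ or $P^*P$, where $P^*$ is the time reversal. This makes the reversible theory available, but it discards the directed motion responsible for the speed-up. We show that state space decomposition can be carried out without this step.

### 1.1. Decomposition of non-reversible chains

Partition the state space into pieces $\Omega_1,\dots,\Omega_m$. The *restriction* $P_i$ rejects all moves out of $\Omega_i$, and the *projection* $\overline P$ records the stationary flow between pieces. Martin and Randall [12, Theorem 3.2] proved that a lazy reversible chain satisfies

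$$\operatorname{Gap}(P)\ \ge\ \tfrac12\operatorname{Gap}(\overline P)\min_i\operatorname{Gap}(P_i).\tag{1.1}$$

For an arbitrary irreducible chain, let $\operatorname{Gap}(P)$ be the least singular value of $I-P-\mathrm i\omega I$ on mean-zero functions, minimized over real $\omega$. For reversible chains this is the usual gap. For all lazy chains its reciprocal is within universal constant factors of the $L^2$ relaxation time. Let $\lambda_{\min}$ be the smallest Poincaré constant of a restriction, which is $\min_i\operatorname{Gap}(P_i)$ in the reversible case.

Our main result, Theorem 3.2, is that **every lazy irreducible chain satisfies**

$$\lambda_{\min}\operatorname{Gap}(\overline P)\ \le\ \operatorname{Gap}(P)\ \le\ \frac{\operatorname{Gap}(\overline P)}{\lambda_{\min}}.\tag{1.2}$$

None of $P$, $\overline P$ and the $P_i$ need be reversible. The lower bound contains (1.1), with twice the constant. The upper bound limits how much faster a chain can be than its projection.

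We also prove two variants. Theorem 3.4 drops laziness and takes into account where the chain enters and leaves each piece. Theorem 3.5 uses the gaps of the restrictions in place of their Poincaré constants.

### 1.2. The models

We first consider persistent walks on a cycle. They supply two chains with identical restrictions and identical projections, one asymptotically attaining each side of (1.2). They also show that the literal extension of (1.1), with the non-reversible gap used for the restrictions as well, fails for every positive constant. Some change to that statement is thus unavoidable.

We then consider circuits in finite Cayley graphs. The chain rotates the word describing a circuit in a fixed direction and rewrites a short initial segment. Its projection is a shift register, which is easy to analyse and far from reversible.

### 1.3. Outline of the argument

Reversible decomposition theorems rest on the description of the gap as a minimum of a Rayleigh quotient. We use a min–max description instead (Section 2): for each function $\varphi$ one must find a partner $\chi$ that makes an indefinite quadratic form large.

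To find a partner for $P$, we average $\varphi$ over the pieces, take a partner for $\overline P$ at a modified frequency $\omega$, and multiply it by $\lambda_{\min}$. An exact identity splits the resulting form into three terms. These are controlled by the projection, by the restrictions and by laziness, respectively (Section 3). Sections 4 and 5 treat the two models.

### 1.4. Related work

Decomposition originates with Caracciolo, Pelissetto and Sokal and with Madras and Randall; see [11]. Write $\psi=\operatorname{Gap}(\overline P)$. For reversible chains, Jerrum, Son, Tetali and Vigoda [10] proved the lower bound

$$\min\Big\{\frac\psi3,\ \frac{\psi\lambda_{\min}}{3\gamma+\psi}\Big\},\tag{1.3}$$

where $\gamma$ is the largest probability of leaving a piece in one step. Miracle, Streib and Streib [13] refined this using a further parameter. Qin [15, Corollary 14] obtained a bound of the form $\psi\lambda_{\min}/(1+2\lambda_{\min})$ for positive semi-definite reversible chains and mixture decompositions.

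Applied to $(P+P^*)/2$, these theorems bound the Poincaré constant of $P$. Qin's general framework [14] also covers non-reversible chains, through their one-step operator norms. Neither approach can certify a gap larger than the Poincaré constant, which may be as small as $\operatorname{Gap}(P)^2$.

Eberle and Lörler [6] and Dubail [5] obtain accelerated rates for non-reversible chains with additional structure. Dubail's theorem is the closest to ours in aim. It treats a product of an isometry and a reversible refreshment, and it requires the projected chain to be reversible. His Remark 1 raises the extension of decomposition theory to arbitrary chains, which (1.2) provides for finite lazy chains. The results are complementary: theirs can establish acceleration for a projection, and ours transfers it to the full chain.

Several of our tools are borrowed. The singular value at $\omega=0$ is Chatterjee's gap [1]. Minimizing over $\omega$ comes from the Gearhart–Prüss theorem, and Lemma 2.1 adapts Wei's quantitative version [16] to discrete time. Saddle-point formulas for non-reversible chains appear in [8] for capacities and in [9] for asymptotic variances. Lemma 2.2 is a finite-dimensional relative of the min–max principle for operators with gaps [4]. The use of exit distributions in Section 3.2 follows [10].

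## 2. Mixing machinery without reversibility

Let $P$ be irreducible on a finite set $\Omega$, with stationary distribution $\pi$. We use complex-valued functions, with $\langle f,g\rangle=\sum_x\pi(x)f(x)\overline{g(x)}$, and write $L^2_0$ for the functions of mean zero. Put

$$A=I-P,\qquad S=\tfrac12(A+A^*),\qquad J=\tfrac12(A-A^*),\qquad A_\omega=A-\mathrm i\omega I\quad(\omega\in\mathbb R).$$

All these operators preserve $L^2_0$. The Dirichlet form is

$$\mathcal E(f)=\langle Sf,f\rangle=\operatorname{Re}\langle A_\omega f,f\rangle=\frac12\sum_{x,y}\pi(x)P(x,y)|f(x)-f(y)|^2 .$$

With $f$ ranging over unit vectors in $L_0^2$, define

$$\lambda(P)=\min_f\mathcal E(f),\qquad \sigma_P(\omega)=\min_f\|A_\omega f\|,\qquad \operatorname{Gap}(P)=\min_{\omega\in\mathbb R}\sigma_P(\omega).$$

The first quantity is the *Poincaré constant*. Cauchy–Schwarz gives $\operatorname{Gap}(P)\ge\lambda(P)>0$. If $P$ is reversible, then $\|A_\omega f\|^2=\|Af\|^2+\omega^2\|f\|^2$, so both equal one minus the second largest eigenvalue.

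The chain is *lazy* if $P(x,x)\ge\frac12$ for all $x$. In that case $I-2A$ is a transition matrix preserving $\pi$, and hence a contraction. Expanding $\|f-2Af\|^2\le\|f\|^2$ gives

$$\|Af\|^2\le\mathcal E(f).\tag{2.1}$$

Consequently a lazy chain has $\|A\|\le1$ and

$$\lambda(P)\le\operatorname{Gap}(P)\le\sqrt{\lambda(P)}\le1.\tag{2.2}$$

### 2.1. The gap and the relaxation time

Let $\rho_t$ be the operator norm of $P^t$ on $L^2_0$. The *relaxation time* is $t_{\rm rel}(P)=\min\{t:\rho_t\le1/e\}$. By submultiplicativity and Cauchy–Schwarz, the total variation mixing time satisfies
$$\tau(\varepsilon)\le t_{\rm rel}(P)\,\big\lceil\log\big(1/(\varepsilon\sqrt{\pi_*})\big)\big\rceil,\qquad \pi_*=\min_x\pi(x).$$

**Lemma 2.1.** *If $P$ is lazy, then for all $t\ge1$,*

$$1-t\operatorname{Gap}(P)\le\rho_t\le\frac7{t\operatorname{Gap}(P)}.$$

*In particular, $1-1/e\le t_{\rm rel}(P)\operatorname{Gap}(P)\le21$.*

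**Proof.** Choose $\omega$ and a unit $f\in L^2_0$ with $\|A_\omega f\|=\operatorname{Gap}(P)$, and let $z=1-\mathrm i\omega$. Then
$$z^tf-P^tf=\sum_{k<t}z^{t-1-k}P^kA_\omega f.$$
Taking norms and dividing by $|z|^t\ge1$ gives the first inequality.

For the second, we first show that

$$\|(z-P)f\|\ge\tfrac12\operatorname{Gap}(P)\|f\|\qquad(|z|=1,\ f\in L^2_0).\tag{2.3}$$

Take $\|f\|=1$, and put $p=\langle Pf,f\rangle$ and $\delta=\|Pf-pf\|$. By (2.1), $|p|^2\le\|Pf\|^2\le1-\mathcal E(f)$, so $\mathcal E(f)\le2(1-|p|)\le 2|z-p|$. With $\omega=-\operatorname{Im}p$,

$$\|A_\omega f\|^2=\mathcal E(f)^2+\delta^2\le4\big(|z-p|^2+\delta^2\big)=4\|(z-P)f\|^2,$$

which proves (2.3).

Now let $t\ge2$, $w_k=\min(k,t-k)$ and $F(z)=\sum_{k=0}^tw_kz^{-k}P^kf$. Then
$$(z-P)F(z)=\sum_{k=1}^t(w_k-w_{k-1})z^{1-k}P^kf.$$
Apply (2.3) to $F(z)$, square, and integrate over the unit circle. Since $\|P^kf\|$ is non-increasing in $k$, Parseval's identity yields

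$$\tfrac14\operatorname{Gap}(P)^2\|P^tf\|^2\sum_kw_k^2\ \le\ \|f\|^2\sum_k(w_k-w_{k-1})^2.$$

The first sum is at least $t^2/12$ times the second, and $\sqrt{48}<7$. The case $t=1$ and the last assertion follow using $\operatorname{Gap}(P)\le1$. $\square$

### 2.2. A min–max principle

Define

$$Q_\omega(\varphi,\chi)=\operatorname{Re}\langle A_\omega(\varphi-\chi),\varphi+\chi\rangle=\mathcal E(\varphi)-\mathcal E(\chi)+2\operatorname{Re}\langle(J-\mathrm i\omega)\varphi,\chi\rangle .$$

Note that $Q_\omega(\chi,\varphi)=-Q_\omega(\varphi,\chi)$.

**Lemma 2.2.** *Let $\alpha>0$. Then $\sigma_P(\omega)\ge\alpha$ if and only if for every $\varphi\in L^2_0$ there is $\chi\in L^2_0$ with*

$$Q_\omega(\varphi,\chi)\ge\alpha\big(\|\varphi\|^2+\|\chi\|^2\big).\tag{2.4}$$

**Proof.** Suppose $\sigma_P(\omega)\ge\alpha$. The operator $A_\omega+\alpha$ has positive definite real part, so we can solve $(A_\omega+\alpha)f=2\alpha\varphi$ in $L^2_0$. Put $\chi=\varphi-f$. Then $\varphi-\chi=f$ and $\varphi+\chi=A_\omega f/\alpha$. By the parallelogram law,

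$$Q_\omega(\varphi,\chi)-\alpha\big(\|\varphi\|^2+\|\chi\|^2\big)=\frac{\|A_\omega f\|^2-\alpha^2\|f\|^2}{2\alpha}\ge0.$$

Conversely, let $\sigma=\sigma_P(\omega)$, and take unit singular vectors $f,f'\in L^2_0$ with $A_\omega f=\sigma f'$ and $A_\omega^*f'=\sigma f$. Put $\varphi=(f+f')/2$ and $\chi_0=(f'-f)/2$. Since $\sigma\operatorname{Re}\langle f',f\rangle=\mathcal E(f)\ge0$, we have $\varphi\ne0$.

Subtracting the two singular vector equations gives $(S+\sigma)\chi_0=(J-\mathrm i\omega)\varphi$. Hence $\chi_0$ maximizes the concave function
$$\chi\mapsto Q_\omega(\varphi,\chi)-\sigma\big(\|\varphi\|^2+\|\chi\|^2\big).$$
The maximum is $\operatorname{Re}\langle A_\omega f,f'\rangle-\sigma=0$. So (2.4) for this $\varphi$ forces $\alpha\le\sigma$. $\square$

Laziness will be used in the following form.

**Lemma 2.3.** *If $P$ is lazy, then $Q_0(\varphi,\chi)\le\|\varphi\|^2$ for all $\varphi,\chi$.*

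**Proof.** With $f=\varphi-\chi$, inequality (2.1) gives
$$Q_0(\varphi,\chi)=2\operatorname{Re}\langle Af,\varphi\rangle-\mathcal E(f)\le2\operatorname{Re}\langle Af,\varphi\rangle-\|Af\|^2\le\|\varphi\|^2.\qquad\square$$

## 3. The decomposition theorems

Fix a partition $\Omega=\Omega_1\cup\dots\cup\Omega_m$ with $m\ge2$. Let $\overline\pi(i)=\pi(\Omega_i)$ and $\pi_i=\pi(\cdot\mid\Omega_i)$. The projection

$$\overline P(i,j)=\sum_{x\in\Omega_i,\,y\in\Omega_j}\pi_i(x)P(x,y)$$

is irreducible with stationary distribution $\overline\pi$, and it is lazy if $P$ is.

Let $V$ be the space of functions that are constant on each piece. Let $\Pi$ be the orthogonal projection onto $V$, and put $V_0=V\cap L^2_0$. Identifying $V$ with $L^2(\overline\pi)$, we have $\overline P=\Pi P|_V$. Thus *the forms $\mathcal E$ and $Q_\omega$ of $\overline P$ are those of $P$, restricted to $V$.*

For each piece put

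$$\mathcal E_i(f)=\frac12\sum_{x,y\in\Omega_i}\pi_i(x)P(x,y)|f(x)-f(y)|^2,\qquad\lambda_i=\min_f\frac{\mathcal E_i(f)}{\operatorname{Var}_{\pi_i}f},$$

with $\lambda_i=1$ for a singleton, and let $\lambda_{\min}=\min_i\lambda_i$. We do not assume that $\pi_i$ is stationary for $P_i$. The number $\lambda_i$ is the ordinary spectral gap of the restriction of $(P+P^*)/2$ to $\Omega_i$, so any reversible technique can be used to bound it.

We assume $\lambda_{\min}>0$, as otherwise (1.2) says nothing. With $\mathcal E_{\rm in}=\sum_i\overline\pi(i)\mathcal E_i$, we have

$$\mathcal E(u+h)\ge\mathcal E_{\rm in}(h)\ge\lambda_{\min}\|h\|^2\qquad(u\in V,\ h\perp V).\tag{3.1}$$

For lazy chains $\|A\|\le1$, and so $\lambda_{\min}\le1$.

### 3.1. Disjoint decomposition of lazy chains

**Lemma 3.1.** *Let $P$ be lazy, let $0<\lambda<\lambda_{\min}$ and $c\ge0$, and put $s=1-\lambda+c$. For all $u,v\in V$, $h\perp V$ and $\omega\in\mathbb R$,*

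$$Q_\omega(u+h,\lambda v)\ \ge\ \lambda(1+c)\,Q_{\omega/(1+c)}(u,v)+\frac{\lambda c}{s}\big(\|h\|^2-c\|u\|^2\big).$$

**Proof.** We claim the identity

$$\begin{aligned}Q_\omega(u+h,\lambda v)={}&\lambda(1+c)\,Q_{\omega/(1+c)}(u,v)\\&+\frac{1+c}{s}\,\mathcal E\big((1-\lambda)u+h\big)-\frac\lambda s\,Q_0(h-cu,-sv).\end{aligned}\tag{3.2}$$

Because $h\perp v$, the terms containing $\omega$ equal $-2\lambda\operatorname{Re}\langle\mathrm i\omega u,v\rangle$ on both sides. The remaining coefficients are as follows.

| Term | Left side | Right side |
|---|---|---|
| $\mathcal E(u)$ | $1$ | $\lambda(1+c)+\big[(1+c)(1-\lambda)^2-\lambda c^2\big]/s$ |
| $\mathcal E(h)$ | $1$ | $(1+c-\lambda)/s$ |
| $2\operatorname{Re}\langle Su,h\rangle$ | $1$ | $\big[(1+c)(1-\lambda)+\lambda c\big]/s$ |
| $\mathcal E(v)$ | $-\lambda^2$ | $-\lambda(1+c)+\lambda s$ |
| $2\operatorname{Re}\langle Ju,v\rangle$ | $\lambda$ | $\lambda(1+c)-\lambda c$ |
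| $2\operatorname{Re}\langle Jh,v\rangle$ | $\lambda$ | $\lambda$ |

The two sides agree in every row, since $s=1-\lambda+c$. This proves (3.2).

By (3.1), $\mathcal E((1-\lambda)u+h)\ge\lambda\|h\|^2$. By Lemma 2.3, $Q_0(h-cu,-sv)\le\|h\|^2+c^2\|u\|^2$. Substituting both bounds in (3.2) gives the lemma. $\square$

**Theorem 3.2.** *For every lazy irreducible chain $P$ and every partition of its state space,*

$$\lambda_{\min}\operatorname{Gap}(\overline P)\ \le\ \operatorname{Gap}(P)\ \le\ \frac{\operatorname{Gap}(\overline P)}{\lambda_{\min}}.$$

**Proof.** Fix $0<\lambda<\lambda_{\min}$ and $0<\psi<\operatorname{Gap}(\overline P)$. Both numbers are less than $1$.

*Lower bound.* Take $c=\psi(1-\lambda)/(1-\psi)$, so that $c/s=\psi$ in Lemma 3.1. Let $\omega\in\mathbb R$ and $\varphi\in L^2_0$, and write $\varphi=u+h$ with $u\in V_0$ and $h\perp V$. Lemma 2.2, applied to $\overline P$ at frequency $\omega/(1+c)$, provides $v\in V_0$ with
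$$Q_{\omega/(1+c)}(u,v)\ge\psi\big(\|u\|^2+\|v\|^2\big).$$
By Lemma 3.1,

$$\begin{aligned}Q_\omega(\varphi,\lambda v)&\ge\lambda\psi\big[(1+c)(\|u\|^2+\|v\|^2)+\|h\|^2-c\|u\|^2\big]\\&=\lambda\psi\big[\|\varphi\|^2+(1+c)\|v\|^2\big]\\&\ge\lambda\psi\big(\|\varphi\|^2+\|\lambda v\|^2\big).\end{aligned}$$

Lemma 2.2 for $P$ now gives $\sigma_P(\omega)\ge\lambda\psi$ for every $\omega$.

*Upper bound.* Lemma 3.1 with $c=0$ gives the first inequality below. The second follows from the first by antisymmetry of $Q_\omega$, after exchanging $u$ and $v$. For $u,v\in V$ and $h\perp V$,

$$Q_\omega(u+h,\lambda v)\ge\lambda Q_\omega(u,v),\qquad Q_\omega(\lambda u,v+h)\le\lambda Q_\omega(u,v).\tag{3.3}$$

Let $\alpha=\sigma_P(\omega)$ and $u\in V_0$. Apply Lemma 2.2 to $P$ with $\varphi=\lambda u$, and write the resulting $\chi$ as $v+h$ with $v\in V_0$ and $h\perp V$. Then

$$Q_\omega(u,v)\ge\frac1\lambda Q_\omega(\lambda u,v+h)\ge\frac\alpha\lambda\big(\lambda^2\|u\|^2+\|v\|^2\big)\ge\lambda\alpha\big(\|u\|^2+\|v\|^2\big).$$

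Hence $\sigma_{\overline P}(\omega)\ge\lambda\sigma_P(\omega)$ for every $\omega$.

Letting $\lambda\uparrow\lambda_{\min}$ and $\psi\uparrow\operatorname{Gap}(\overline P)$ completes the proof. $\square$

The same argument compares other measures of efficiency. For real $g\in L^2_0$ and the stationary chain $(X_k)$, the asymptotic variance is
$$\operatorname{var}(g,P)=\lim_{t\to\infty} \frac1t\operatorname{Var}\sum_{k<t}g(X_k)=2\langle A^{-1}g,g\rangle-\|g\|^2.$$

**Corollary 3.3.** *Under the hypotheses of Theorem 3.2:*

(a) *$t_{\rm rel}(P)/t_{\rm rel}(\overline P)$ lies between $\lambda_{\min}/34$ and $34/\lambda_{\min}$;*

(b) *the ratio $\sigma_P(0)/\sigma_{\overline P}(0)$ of Chatterjee's gaps lies between $\lambda_{\min}$ and $1/\lambda_{\min}$;*

(c) *for every non-zero real $g\in V_0$,*
$$\lambda_{\min}\le\frac{\operatorname{var}(g,P)+\|g\|^2}{\operatorname{var}(g,\overline P)+\|g\|^2}\le\frac1{\lambda_{\min}}.$$

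**Proof.** Part (a) follows from Theorem 3.2 and Lemma 2.1. For (b), repeat the proof of the theorem with $\omega=0$ and $\psi<\sigma_{\overline P}(0)\le 1$. No other frequency then occurs.

For (c), work on $L^2_0$ and put
$$N(\varphi)=\max_\chi Q_0(\varphi,\chi)=\langle(S+J^*S^{-1}J)\varphi,\varphi\rangle.$$
The operator here equals $A^*S^{-1}A$, whose inverse is $\frac12(A^{-1}+(A^{-1})^*)$. Therefore
$$\langle A^{-1}g,g\rangle=\max_\varphi\{2\operatorname{Re}\langle g,\varphi\rangle-N(\varphi)\}.$$
Define $\overline N$ in the same way for $\overline P$. By (3.3), $N(u+h)\ge\lambda\overline N(u)$ and $N(\lambda u)\le\lambda\overline N(u)$ for $u\in V_0$ and $h\perp V$. Since $g\perp h$, the first inequality bounds the ratio in (c) above by $1/\lambda$. The second bounds it below by $\lambda$. Let $\lambda\uparrow\lambda_{\min}$. $\square$

**Remark.** The restrictions entered these proofs only through the inequality $\mathcal E(f)\ge\lambda\|f-\Pi f\|^2$. Any $\lambda\in(0,1]$ satisfying it may replace $\lambda_{\min}$, even if some pieces are disconnected. Also, $\overline P$ is again lazy, so the theorem can be iterated over nested partitions without losing a numerical factor at each level.

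### 3.2. Entrance and exit distributions

The factor $\lambda_{\min}$ is pessimistic if the chain seldom changes pieces, or if it enters and leaves them at typical points. To quantify this, let $F_{ij}=\overline\pi(i)\overline P(i,j)$. For $i\ne j$ with $F_{ij}>0$, let $(X,Y)$ be a stationary transition conditioned on $X\in\Omega_i$ and $Y\in\Omega_j$. Put $a_{ij}(h)=\mathbb Eh(X)$ and $b_{ij}(h)=\mathbb Eh(Y)$. Let $\kappa\ge0$ be the least constant such that

$$\sum_{i\ne j}F_{ij}\big(|a_{ij}(h)|^2+|b_{ij}(h)|^2\big)\le\kappa\,\mathcal E_{\rm in}(h)\qquad\text{for all }h\perp V.$$

Each $a_{ij}$ and each $b_{ij}$ involves only one piece, so this condition can be checked piece by piece.

Let $\gamma=\max_i\max_{x\in\Omega_i}P(x,\Omega\setminus\Omega_i)$, and let $\gamma^*$ be the same quantity for $P^*$. By Jensen's inequality the sum above is at most $(\gamma+\gamma^*)\|h\|^2$. Hence

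$$\kappa\le(\gamma+\gamma^*)/\lambda_{\min}.\tag{3.4}$$

**Theorem 3.4.** *Let $P$ be irreducible, not necessarily lazy. For every $\theta\in(0,1)$,*

$$\operatorname{Gap}(P)\ge\min\Big\{\theta\operatorname{Gap}(\overline P),\ \Big(1-\frac{\kappa\theta}{1-\theta}\Big)\lambda_{\min}\Big\}.\tag{3.5}$$

*Moreover,*

$$\frac1{(1+\kappa)\operatorname{Gap}(\overline P)}\le\frac1{\operatorname{Gap}(P)}\le\frac{1+\kappa}{\operatorname{Gap}(\overline P)}+\frac1{\lambda_{\min}}.\tag{3.6}$$

**Proof.** For $u,v\in V$ and $h\perp V$, put

$$\begin{aligned}\Delta&=Q_\omega(u+h,\theta v)-\theta Q_\omega(u,v)\\&=\mathcal E(u+h)-\theta\mathcal E(u)+\theta(1-\theta)\mathcal E(v)+2\theta\operatorname{Re}\langle Jh,v\rangle.\end{aligned}$$

In sums over $i\ne j$, abbreviate $\nabla u=u(j)-u(i)$, $a=a_{ij}(h)$ and $b=b_{ij}(h)$. Then $\mathcal E(u)=\frac12\sum F_{ij}|\nabla u|^2$, and Jensen's inequality gives

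$$\mathcal E(u+h)\ge\mathcal E_{\rm in}(h)+\tfrac12\sum F_{ij}|\nabla u+b-a|^2.$$

By stationarity,

$$2\langle Jh,v\rangle=\sum_{x,y}\pi(x)P(x,y)\big(h(x)+h(y)\big)\overline{\big(v(y)-v(x)\big)}=\sum F_{ij}(a+b)\overline{\nabla v}.$$

Completing squares, we have

$$|\nabla u+b-a|^2-\theta|\nabla u|^2\ge-\frac{\theta}{1-\theta}|b-a|^2,$$
$$\theta(1-\theta)|\nabla v|^2+2\theta\operatorname{Re}\big((a+b)\overline{\nabla v}\big)\ge-\frac\theta{1-\theta}|a+b|^2.$$

Multiplying by $F_{ij}/2$ and summing gives

$$\Delta\ge\Big(1-\frac{\kappa\theta}{1-\theta}\Big)\mathcal E_{\rm in}(h).\tag{3.7}$$

Write $\psi=\operatorname{Gap}(\overline P)$. Let $\alpha$ be the right side of (3.5), which we may assume is positive. Given $\varphi=u+h\in L^2_0$, choose $v\in V_0$ with $Q_\omega(u,v)\ge\psi(\|u\|^2+\|v\|^2)$. By (3.7) and (3.1), $Q_\omega(\varphi,\theta v)\ge\alpha(\|\varphi\|^2+\|\theta v\|^2)$. Lemma 2.2 proves (3.5).

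For $\theta=(1+\kappa+\psi/\lambda_{\min})^{-1}$, the minimum in (3.5) is $\theta\psi$. This is the second inequality of (3.6).

Finally, if $\theta<1/(1+\kappa)$ then $\Delta\ge0$, so (3.3) holds with $\theta$ in place of $\lambda$. The upper bound in Theorem 3.2 used only (3.3) and Lemma 2.2. Hence $\psi\ge\theta\operatorname{Gap}(P)$, which gives the first inequality of (3.6). $\square$

**Remark.** Take $\theta=\min\{\frac13,\lambda_{\min}/(3\bar\gamma+\psi)\}$, where $\bar\gamma=(\gamma+\gamma^*)/2$. Then (3.4) and (3.5) give the bound (1.3) of [10] for all irreducible chains, with $\bar\gamma$ in place of $\gamma$. If all entrance and exit distributions equal the corresponding $\pi_i$, then $\kappa=0$ and $\operatorname{Gap}(P)\ge\min\{\psi,\lambda_{\min}\}$.

### 3.3. Using the gaps of the restrictions

The restrictions may themselves relax faster than their Poincaré constants indicate. The next result exploits this when moves between pieces are rare.

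**Theorem 3.5.** *Let $P$ be irreducible, and suppose that each $P_i$ is irreducible with stationary distribution $\pi_i$. Let $\mu>0$ satisfy $\operatorname{Gap}(P_i)\ge\mu$ for every piece with at least two states. Then*

$$\operatorname{Gap}(P)\ge\Big(\frac\mu{\mu+2\gamma}\Big)^2\operatorname{Gap}(\overline P).$$

**Proof.** Write $A=B+C$, where $B=\bigoplus_i(I-P_i)$ and
$$Cf(x)=\sum_{y\notin\Omega_i}P(x,y)\big(f(x)-f(y)\big)\qquad(x\in\Omega_i).$$
Stationarity of the $\pi_i$ implies that $B\Pi=\Pi B=0$. It also implies that $P$ and $P^*$ have the same probability of leaving the piece from each state, so $C^*$ is given by the same formula with $P^*$ in place of $P$. By Cauchy–Schwarz, $\|Cf\|^2$ and $\|C^*f\|^2$ are both at most $2\gamma\mathcal E(f)$.

Let $\psi=\operatorname{Gap}(\overline P)$. For $w\in V_0$ we have $A^*w=C^*w$ and
$$\|\Pi A^*w\|^2\ge\psi\|w\|\,\|\Pi A^*w\|\ge\psi\mathcal E(w).$$
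Thus

$$\|(I-\Pi)A^*w\|^2\le(2\gamma-\psi)\mathcal E(w),\tag{3.8}$$

and in particular $\psi\le2\gamma$.

Choose $\omega$ and a unit $f=u+h\in L^2_0$, with $u\in V_0$ and $h\perp V$, such that $r=A_\omega f$ has norm $\varepsilon=\operatorname{Gap}(P)$. Then $\mathcal E(f)\le\varepsilon$. Since $(B-\mathrm i\omega)h=(I-\Pi)(r-Cf)$,

$$\mu\|h\|\le\varepsilon+\sqrt{2\gamma\varepsilon}.\tag{3.9}$$

Next solve $\Pi A_\omega^*w=u$ in $V_0$. Then $\|w\|\le\|u\|/\psi$ and $\mathcal E(w)=\operatorname{Re}\langle u,w\rangle\le\|u\|^2/\psi$. From $\|u\|^2=\langle r,w\rangle-\langle h,A^*w\rangle$ and (3.8), we obtain

$$\|u\|\le\varepsilon/\psi+\|h\|\sqrt{(2\gamma-\psi)/\psi}.$$

As $\|u\|^2+\|h\|^2=1$, the triangle inequality in $\mathbb R^2$ gives $1\le\varepsilon/\psi+\|h\|\sqrt{2\gamma/\psi}$.

Put $y=\sqrt{\varepsilon/\psi}$. Using (3.9) and $\psi\le2\gamma$, we get $1-y^2\le(2\gamma/\mu)\,y(1+y)$. Dividing by $1+y$ shows that $y\ge\mu/(\mu+2\gamma)$. $\square$

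## 4. Persistent walks and sharpness

Let $m\ge3$ and $q,\eta>0$ with $q+\eta\le\frac12$. The *persistent walk* $W(q,\eta)$, a variant of the chain in [3], has state space $\mathbb Z_m\times\{\pm1\}$. From $(k,s)$ it moves to $(k+s,s)$ with probability $q$, moves to $(k,-s)$ with probability $\eta$, and otherwise stays put. Every chain in this section has the uniform stationary distribution.

**Lemma 4.1.** *With $a_1=q(1-\cos(2\pi/m))$,*

$$\frac1{\operatorname{Gap}(W(q,\eta))}\le\frac{\eta}{a_1(q+\eta)}+\frac3\eta.$$

**Proof.** The functions $e^{\mathrm i\xi k}(f_1+sf_2)$, for $\xi\in(2\pi/m)\mathbb Z_m$, form mutually orthogonal invariant subspaces. On each, $A$ acts on $(f_1,f_2)$ by

$$M=\begin{pmatrix}a&-\mathrm ib\\-\mathrm ib&a+2\eta\end{pmatrix},\qquad a=q(1-\cos\xi),\quad b=q\sin\xi.$$

For $\xi=0$, the mean-zero part is spanned by the function $s$, which has eigenvalue $2\eta$.

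For $\xi\neq0$, let $T=\operatorname{tr}M=2(a+\eta)$ and $D=\det M=2a(q+\eta)$. The inverse of a $2\times2$ matrix has norm at most the Frobenius norm of the matrix divided by the modulus of its determinant. Hence

$$\|(M-\mathrm i\omega)^{-1}\|^2\le\frac{T^2+2D+2\omega^2}{(D-\omega^2)^2+\omega^2T^2}.$$

If $T^2\ge2D$, the denominator is at least $\max\{D^2,\omega^2T^2\}$, so the ratio is at most $T^2/D^2+2/D+2/T^2$. Otherwise the denominator is at least $\max\{T^2D/2,\omega^2T^2\}$, and the ratio is at most $10/T^2$. In both cases

$$\|(M-\mathrm i\omega)^{-1}\|\le \frac TD+\frac4T\le\frac{\eta}{a(q+\eta)}+\frac3\eta.$$

Since $a\ge a_1$, the lemma follows. $\square$

### 4.1. Both sides of the main theorem

Fix $\lambda\in(0,1)$ and let $P^+=W(\frac{1-\lambda}2,\frac\lambda2)$. Obtain $P^-$ from $P^+$ by replacing the move $(k,s)\to(k+s,s)$ with $(k,s)\to(k+s,-s)$. Partition the state space by the value of $k$.

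**Proposition 4.2.** *The chains $P^+$ and $P^-$ have the same restrictions and the same projection $\overline P$, and $\lambda_{\min}=\lambda$. As $m\to\infty$,*

$$\frac{\operatorname{Gap}(P^-)}{\operatorname{Gap}(\overline P)}\to\lambda,\qquad\frac{\operatorname{Gap}(P^+)}{\operatorname{Gap}(\overline P)}\to\frac1\lambda.$$

**Proof.** Each restriction flips a sign with probability $\lambda/2$, so its gap is $\lambda$. The projection steps in each direction with probability $(1-\lambda)/4$. Its gap is $\psi=\frac{1-\lambda}2(1-\cos(2\pi/m))$, which tends to $0$.

The chain $P^-$ is reversible, and the eigenvalues of $I-P^-$ are $\frac12(1\pm|\lambda+(1-\lambda)e^{\mathrm i\xi}|)$. So
$$\operatorname{Gap}(P^-)=\tfrac12\big(1-\sqrt{1-4\lambda\psi}\big)\sim\lambda\psi.$$
For $P^+$, Theorem 3.2 and Lemma 4.1 give $\lambda/\psi\le1/\operatorname{Gap}(P^+)\le\lambda/\psi+6/\lambda$. $\square$

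Thus neither factor in Theorem 3.2 can be improved, at any value of $\lambda_{\min}\in(0,1)$.

### 4.2. The square in Theorem 3.5

Let $m\ge8$ and $1/m\le\gamma\le1/8$. Define a lazy chain $P$ on triples $(k,s,s')\in\mathbb Z_m\times\{\pm1\}^2$. It adds $ss'$ to $k$ with probability $1/8$, flips $s$ with probability $1/m$, flips $s'$ with probability $\gamma$, and otherwise stays put. Partition by the value of $s'$.

**Proposition 4.3.** *For this chain, $\operatorname{Gap}(\overline P)=2\gamma$, $\operatorname{Gap}(P_i)=\Theta(1/m)$ and $\operatorname{Gap}(P)=\Theta(1/(\gamma m^2))$, with universal implied constants.*

**Proof.** The projection flips a sign with probability $\gamma$. Both restrictions are isomorphic to $W(1/8,1/m)$. By Lemma 4.1, their gap is at least a constant times $1/m$. By (2.2) and the test function $e^{2\pi\mathrm ik/m}$, it is at most $\sqrt{a_1}=O(1/m)$. Theorem 3.5 now gives the lower bound on $\operatorname{Gap}(P)$.

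For the upper bound, partition instead by $(k,s)$. The new restrictions have Poincaré constant $2\gamma$. The new projection is reversible, with gap at most $\frac18(1-\cos(2\pi/m))$. The upper bound of Theorem 3.2 gives $\operatorname{Gap}(P)=O(1/(\gamma m^2))$. $\square$

So Theorem 3.5 has the correct order throughout this range of $\gamma$. At $\gamma=1/8$, the ratio of $\operatorname{Gap}(P)$ to $\operatorname{Gap}(\overline P)\min_i\operatorname{Gap}(P_i)$ tends to zero. The two restrictions drift in opposite directions, and rapid switching between them cancels the drift. This is why Theorem 3.2 measures the restrictions by their Poincaré constants.

## 5. Sampling circuits in finite Cayley graphs

Let $G$ be a finite group and $\Sigma$ a set of $d\ge2$ generators. A *circuit* of length $n\ge4$ is a word $w\in\Sigma^n$ whose product is the identity. Let $p_t(g)$ be the probability that a uniform word of length $t$ has product $g$. Choose $\ell\le n/2$ such that

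$$\max_gp_{\ell-1}(g)\le(1+1/n)\min_gp_{\ell-1}(g).\tag{5.1}$$

If the random walk on $G$ is aperiodic, then for fixed $G$ and $\Sigma$ and large $n$ one can take $\ell=O(\log n)$.

### 5.1. The Markov chain on circuits

Let $K$ be any doubly stochastic matrix on $\Sigma^\ell$ that preserves the product of a word. Suppose that on each set of words with a given product its Poincaré constant is at least $\lambda_0\in(0,1]$. Uniform resampling has $\lambda_0=1$, but $K$ may also be local or non-reversible.

**One step of the chain $P$.**

1. With probability $1/4$, replace $w_1w_2\cdots w_n$ by $w_2\cdots w_nw_1$.
2. With probability $1/4$, update the first $\ell$ letters using $K$.
3. Otherwise, leave the word unchanged.

Both moves preserve the uniform distribution on circuits.

### 5.2. Bounding the relaxation time

**Theorem 5.1.** *The chain $P$ is irreducible, and*

$$\frac{\lambda_0}{175\,n}\le\operatorname{Gap}(P)\le\frac4n,\qquad\text{whereas}\qquad\lambda(P)\le\frac{16}{n^2}.$$

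**Proof.** Put $N=n-\ell$, and partition the circuits by their last $N$ letters $y\in\Sigma^N$. The first $\ell$ letters then range over the words with product $g_y=(y_1\cdots y_N)^{-1}$. Hence $\lambda_{\min}\ge\lambda_0/4$, and $\overline\pi(y)$ is proportional to $p_\ell(g_y)$. Each value of $p_\ell$ is an average of values of $p_{\ell-1}$, so (5.1) gives $0<\overline\pi(y)\le(1+1/n)d^{-N}$.

The projection is $\overline P=\frac34I+\frac14R$. Here $R$ deletes the first letter of $y$ and appends a letter $a$ with probability

$$\frac{p_{\ell-1}(a^{-1}g_y)}{d\,p_\ell(g_y)}\ge\frac1{d(1+1/n)}.$$

For $t\ge N$, considering the last $N$ letters appended shows that
$$R^t(y,y')\ge(1+1/n)^{-N}d^{-N}\ge\overline\pi(y')/e.$$
By Chebyshev's inequality, $8n$ steps of $\overline P$ include at least $n$ steps of $R$ with probability at least $\frac12$. Thus $\overline P^{\,8n}(y,y')\ge\overline\pi(y')/(2e)$.

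In particular the projection is irreducible. The pieces are connected and $P$ is doubly stochastic, so $P$ is irreducible too.

The minorization also shows that $\overline P^{\,8n}$ has norm at most $1-1/(2e)$ on mean-zero functions. Lemma 2.1 gives $\operatorname{Gap}(\overline P)\ge1/(16en)$. Theorem 3.2 then gives $\operatorname{Gap}(P)\ge\lambda_0/(64en)\ge\lambda_0/(175n)$.

For the upper bounds, let $\zeta$ be a bijection from $\Sigma$ to the $d$th roots of unity. Put $s_j=\sin(\pi j/(N+1))$ and $f=\sum_{j=1}^Ns_j\zeta(y_j)$. Only rotation changes $f$. Writing $y_{N+1}=w_1$, the change is
$$\sum_{j=1}^{N+1}(s_{j-1}-s_j)\zeta(y_j).$$
For independent uniform letters, $f$ has variance $(N+1)/2$, and the change has mean square at most $\pi^2/(N+1)$. By (5.1), the stationary law of $(y_1,\dots,y_{N+1})$ is pointwise within a factor $1+1/n$ of uniform. Therefore

$$\lambda(P)\le\Big(1+\frac1n\Big)^2\frac{\pi^2}{4(N+1)^2}\le\frac{16}{n^2}.$$

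Finally, (2.2) gives $\operatorname{Gap}(P)\le4/n$. $\square$

When $\lambda_0$ is bounded below, the relaxation time is $\Theta(n)$, uniformly over groups and generating sets satisfying (5.1). A decomposition theorem applied to the symmetrized chain cannot give a bound better than order $n^2$, whatever partition is used.

## 6. Conclusions

The projection determines the gap of a lazy chain to within a factor $1/\lambda_{\min}$, whether or not detailed balance holds. In applications, one should choose the partition so that the useful directed motion is visible in the projection. The pieces can then be handled by reversible methods.

Our bounds concern $L^2$ relaxation. As with (1.1), passing to the worst-case total variation mixing time costs a factor of order $\log(1/\pi_*)$. We leave open whether there is an entropy version of Theorem 3.2 that reduces this cost and still retains the non-reversible speed-up.
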